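\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ags}{\mathit{Ags}}
\newcommand{\Ch}{\mathit{Choice}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{Neighbourhood semantics and axioms for strategic stit logic\\ with observing coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strategic fragment of stit logic describes what agents are able to bring about at a single moment. Khaitovich proposed a neighbourhood semantics and an axiom system for single agents who observe nothing. We treat arbitrary coalitions from a finite set of agents, where each member may observe the choices of her own prescribed set of other agents.

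If members observe only agents outside their coalition, every such fragment has an explicit finite axiomatisation, strongly complete for both neighbourhood frames and branching-time frames. This covers branching quantifiers over choices, and every string of group stit operators that begins with historical necessity or possibility. Satisfiability is NP-complete for a fixed number of agents and $\Sigma^p_3$-complete when agents and observation patterns are part of the input. The restriction on observation cannot be dropped: if members may observe their teammates, then for every sufficiently large fixed number of agents the valid formulas are not recursively enumerable.
\end{abstract}

\section{Introduction}

Stit theory analyses agency through an operator $[stit]_i\phi$, read ``agent $i$ sees to it that $\phi$'' \cite{BPX}. Ability is then expressed by $\Diamond[stit]_i\phi$. Khaitovich \cite{Kh} takes this combination as a primitive monotonic operator $[i]$. The main theorem of that paper asserts soundness and strong completeness of an axiom system for the resulting strategic fragment. The paper ends by asking about abilities that depend on knowledge and about the complexity of the fragment. It also recalls that group stit logic is in general undecidable and not finitely axiomatisable \cite{HS}.

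What a group can achieve depends on what each member knows about the choices of the others. We record this in a \emph{pattern} $\pi$, which names a coalition and says whom each member observes. The formula $[\pi]\phi$ says that the coalition can ensure $\phi$ with this information. A pattern is \emph{signal-free} if nobody in it observes a teammate. For finitely many agents, in the language with the operators $[\pi]$ and historical necessity, we prove the following.

\begin{enumerate}
\item Every set of signal-free patterns has a finite, strongly complete axiomatisation (Theorem~\ref{complete}). Its neighbourhood frames are exactly the images of moments of stit frames (Theorem~\ref{rep}). The theorem of \cite{Kh}, with two necessary repairs, is the case of single agents who observe nothing (Remark~\ref{repair}).
\item For signal-free patterns, satisfiability is NP-complete for a fixed set of agents and $\Sigma_3^p$-complete in general. Both bounds are exact already for the fragment of \cite{Kh}, which answers the complexity question raised there (Theorem~\ref{complexity}).
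\item If all patterns are allowed and there are at least $7430$ agents, no recursive axiomatisation exists (Theorem~\ref{signal}).
\end{enumerate}

The closest completeness theorem we know is that of Naumov and Yuan \cite{NY}, which extends Pauly's coalition logic \cite{Pauly}. In it a whole coalition learns the moves of one common set of outsiders. Their logic also has transitions and distributed knowledge, which we do not treat. Arbitrary linear quantifier prefixes over actions are axiomatised, in a language with action variables, by Catta, Galimullin and Murano \cite{CGM}. Linear prefixes also underlie the one-binding fragment of Mogavero and Perelli \cite{MP}, who use acyclicity of dependencies and obtain the finite model property and a $\Sigma^p_3$ upper bound. Our first result allows teammates to have incomparable information. Its operators thus include Henkin's branching quantifiers \cite{Henkin}, whose definition is second-order, and these may be freely negated.

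Other work on stit and coalition powers goes in different directions. Decidable fragments of group stit logic are given in \cite{Schw,SS}, the latter with NP and $\Sigma^p_3$ upper bounds. Recent representation theorems for actual powers concern individual agents \cite{Ciardelli}, two agents \cite{CJA1}, or frames in which independence is not assumed \cite{CJA2}.

Section 2 fixes the semantics and Section 3 presents the results. The longer proofs are in the appendices. We work in ZFC.

\section{Basic theory of stit with observation}

Fix a set of agents $\Ags=\{1,\dots,n\}$ and a countably infinite set of propositional variables.

\begin{definition}[BT+AC model]
A BT+AC frame has a nonempty, strictly partially ordered set of moments, in which the predecessors of each moment form a chain. Histories are maximal chains, and $H_m$ is the set of histories through $m$. Each agent $i$ has a partition $\Ch^m_i$ of $H_m$. \emph{Independence of agents} requires that any selection of one cell for each agent at $m$ has nonempty intersection. A model adds a valuation on the pairs $m/h$ with $h\in H_m$.
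\end{definition}

None of our operators leaves the current moment, so it suffices to describe one moment.

\begin{definition}[Choice frame]
A \emph{choice frame} is a nonempty set $W$ with partitions $\Ch_i$, $i\in\Ags$, such that $\out(a)=\bigcap_i a_i$ is nonempty for every \emph{profile} $a\in\prod_i\Ch_i$. A choice model adds a valuation on $W$.
\end{definition}

Each moment of a BT+AC frame gives a choice frame. Conversely, each choice frame occurs at the root of a tree with one leaf for each element of $W$. The two semantics therefore have the same consequence relation. As usual in stit theory, $\out(a)$ need not be a singleton.

We write $\sem\phi$ for the truth set of $\phi$. For $C\subseteq\Ags$, the group formula $[stit]_C\phi$ is true at $w$ if $\phi$ is true at every state that lies in the same cell as $w$ for each $i\in C$. Historical necessity $\Box$ is $[stit]_\emptyset$, and $\Diamond$ is its dual.

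\begin{definition}[Patterns and strategies]
A \emph{pattern} $\pi$ consists of a nonempty coalition $C_\pi\subseteq\Ags$ and sets $O_\pi(i)\subseteq\Ags$ for $i\in C_\pi$. Its graph has an edge $j\to i$ whenever $j\in O_\pi(i)$, and must be acyclic. Agents not in $C_\pi$ are \emph{outsiders}. The pattern is \emph{signal-free} if $O_\pi(i)\cap C_\pi=\emptyset$ for all $i\in C_\pi$.

A \emph{$\pi$-strategy} is a family of functions
\[
f_i:\prod_{j\in O_\pi(i)}\Ch_j\longrightarrow\Ch_i\qquad(i\in C_\pi).
\]
Its \emph{plays} are the profiles $a$ with $a_i=f_i(a|_{O_\pi(i)})$ for all $i\in C_\pi$. It \emph{forces} $X\subseteq W$ if $\out(a)\subseteq X$ for every play $a$.
\end{definition}

By acyclicity, any choices of the outsiders extend to exactly one play.

\begin{definition}[$\mathbf L_\Pi$ semantics]
For a set $\Pi$ of patterns, the language $\mathbf L_\Pi$ is
\[
\phi::=p\mid\neg\phi\mid\phi\lor\phi\mid\Box\phi\mid[\pi]\phi\qquad(\pi\in\Pi).
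\]
In a choice model, $[\pi]\phi$ is true at a state iff some $\pi$-strategy forces $\sem\phi$.
\end{definition}

If nobody observes anything, $[\pi]$ is $\Diamond[stit]_{C_\pi}$. If moreover $C_\pi=\{i\}$, it is $[i]$. For four agents, if $C_\pi=\{3,4\}$, $O_\pi(3)=\{1\}$ and $O_\pi(4)=\{2\}$, it is the Henkin quantifier.

Some observation of teammates is harmless. Suppose that $O_\pi(j)\subseteq O_\pi(i)$ whenever $j\in O_\pi(i)\cap C_\pi$, as in the partially nested information structures of Ho and Chu \cite{HC}. By induction along the graph, the choice of each member $i$ is a function of the choices in $O_\pi(i)\setminus C_\pi$. So $\pi$ is equivalent to a signal-free pattern.

Signal-free patterns also capture all iterations of group stit operators that start with $\Box$ or $\Diamond$.

\begin{proposition}
Let $M$ be a string of operators $[stit]_C$ and their duals that begins with $\Box$ or $\Diamond$. Then $M$ is equivalent to $\Box$, to $\Diamond$, or to $[\pi]$ or $\neg[\pi]\neg$ for a signal-free $\pi$.
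\end{proposition}

\begin{proof}
By duality, assume that the last operator is $[stit]_D$. Applied to $\phi$, it says of the current profile $a$ that $\out(a)\subseteq\sem\phi$ for all values of the $a_i$ with $i\notin D$. By independence, each earlier operator $[stit]_C$ quantifies universally, and its dual existentially, over the $a_i$ with $i\notin C$. Thus $M\phi$ is a quantifier prefix followed by $\out(a)\subseteq\sem\phi$, and the first operator binds every $a_i$.

Delete all but the innermost quantifier on each variable, since the others are vacuous. If no existential quantifier remains, we have $\Box\phi$. Otherwise let $C_\pi$ consist of the existential variables, each observing the universal variables before it. The $\pi$-strategies that force $\sem\phi$ are then exactly the families of Skolem functions.
\end{proof}

\section{From stit semantics to neighbourhood semantics: observing coalitions}

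In Sections 3.1--3.3, $\Pi$ is an arbitrary set of signal-free patterns.

\subsection{Neighbourhood stit: combining abilities}

\begin{definition}
The graph of a list $\sigma_1,\dots,\sigma_k$ of signal-free patterns, $k\ge0$, is the union of their graphs. The list is \emph{compatible} if its coalitions are pairwise disjoint and its graph is acyclic. It \emph{yields} a signal-free pattern $\pi$ if
\begin{itemize}
\item it is compatible, and $C_{\sigma_l}\subseteq C_\pi$ for every $l$;
\item whenever its graph has a path from $j\notin C_\pi$ to $i\in C_\pi$, we have $j\in O_\pi(i)$.
\end{itemize}
\end{definition}

A compatible list has at most $n$ entries. The empty list yields every $\pi$, and the one-entry list $\pi$ yields $\pi$. The patterns ``1 observes 2'' and ``2 observes 1'' are incompatible: in matching pennies, each player could win by observing the other. The patterns ``2 observes 1'' and ``3 observes 2'' together yield ``2 and 3 both observe 1''.

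\begin{definition}[Neighbourhood $\Pi$-frame]
A \emph{monotonic frame} is a nonempty set $S$ with families $N_\pi\subseteq 2^S$, $\pi\in\Pi$, each closed under supersets. It is a \emph{neighbourhood $\Pi$-frame} if the following hold for all $\sigma_1,\dots,\sigma_k,\pi\in\Pi$ and all $X_l\in N_{\sigma_l}$:
\begin{itemize}
\item[] (ind) if the list is compatible, then $X_1\cap\dots\cap X_k\neq\emptyset$;
\item[] (comp) if the list yields $\pi$, then $X_1\cap\dots\cap X_k\in N_\pi$.
\end{itemize}
The empty intersection is $S$. Under a valuation, $\Box\phi$ is true iff $\sem\phi=S$, and $[\pi]\phi$ is true iff $\sem\phi\in N_\pi$.
\end{definition}

The families $N_\pi$ do not depend on the state. This is condition (nec) of \cite{Kh}.

\begin{lemma}\label{induced}
In a choice frame, let $N_\pi$ consist of the sets forced by some $\pi$-strategy. This defines a neighbourhood $\Pi$-frame, with the same truth sets under every valuation.
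\end{lemma}

\begin{proof}
Only (ind) and (comp) need an argument. Let $\sigma_1,\dots,\sigma_k$ be compatible, let the $\sigma_l$-strategy $f^l$ force $X_l$, and put $D=\bigcup_lC_{\sigma_l}$. Given any choices outside $D$, apply the $f^l$ along the acyclic graph. The resulting profile $a$ is a play of every $f^l$, so $\emptyset\ne\out(a)\subseteq\bigcap_lX_l$.

Suppose the list yields $\pi$, and fix constant choices for $C_\pi\setminus D$. The choice computed for $i\in D$ depends only on the agents outside $D$ that have a path to $i$. Each of these has a constant choice or belongs to $O_\pi(i)$. So the computation defines a $\pi$-strategy that forces $\bigcap_lX_l$.
\end{proof}

\subsection{Axioms for $\mathcal L_\Pi$}

Table~\ref{axioms} defines the logic $\mathcal L_\Pi$. All its patterns belong to $\Pi$, and the empty conjunction is $\top$. There are finitely many schemes, since there are finitely many patterns and $k\le n$. We write $\Gamma\vdash\phi$ if $\bigwedge\Gamma_0\to\phi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$. Semantic consequence is local.

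\begin{table}[h]
\centering
\begin{tabular}{|ll|}
\hline
(PL) & Propositional tautologies\\
(S5$\Box$) & The S5 axioms for $\Box$\\
(Nec-A) & $[\pi]\phi\to\Box[\pi]\phi$\\
(Mon) & $\Box(\phi\to\psi)\to([\pi]\phi\to[\pi]\psi)$\\
(Ind) & $\bigwedge_{l\le k}[\sigma_l]\phi_l\to\Diamond\bigwedge_{l\le k}\phi_l$, \ if $\sigma_1,\dots,\sigma_k$ is compatible\\
(Comp) & $\bigwedge_{l\le k}[\sigma_l]\phi_l\to[\pi]\bigwedge_{l\le k}\phi_l$, \ if $\sigma_1,\dots,\sigma_k$ yields $\pi$\\
Rules & Modus ponens; from $\phi$ infer $\Box\phi$\\
\hline
\end{tabular}
\caption{Axioms for $\mathcal L_\Pi$}\label{axioms}
\end{table}

\begin{theorem}[Soundness and definability]\label{sound}
A monotonic frame validates $\mathcal L_\Pi$ iff it is a neighbourhood $\Pi$-frame.
\end{theorem}

\begin{proof}
The first four lines of the table are valid on every monotonic frame, and the rules preserve validity. Conditions (ind) and (comp) give (Ind) and (Comp) on taking $X_l=\sem{\phi_l}$. For the converse, take distinct variables for the $\phi_l$ and give them the values $X_l$.
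\end{proof}

\begin{theorem}[Completeness]\label{complete}
Let $\Pi$ be any set of signal-free patterns over finitely many agents, and let $\Gamma\cup\{\phi\}\subseteq\mathbf L_\Pi$. The following are equivalent:
\begin{enumerate}
\item $\Gamma\vdash\phi$ in $\mathcal L_\Pi$;
\item $\Gamma\models\phi$ over neighbourhood $\Pi$-frames;
\item $\Gamma\models\phi$ over BT+AC frames.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{sound} gives $1\Rightarrow2$, and Lemma~\ref{induced} gives $2\Rightarrow3$. The remaining implication is proved in Appendix~\ref{appA}.
\end{proof}

\begin{remark}\label{repair}
Taking only the operators $[i]$ gives the fragment of \cite{Kh}. Its further operators $[\exists_i]$ are equivalent to $\Box$, both on its frames and by its axioms. The theorem stated there needs two repairs.

First, independence must hold jointly, and not only for pairs of agents. On three states, let three agents each have as neighbourhoods the sets with at least two elements. Any two neighbourhoods meet, but (Ind) fails.

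Second, (Mon) is valid but does not follow from the axioms listed there. Interpret $\Box$ and $[\exists_i]$ by the equivalence relation with classes $\{a,b\}$ and $\{c\}$. Give each agent, at each state, the supersets of its class as neighbourhoods, and give agent 1 also $\{a,c\}$ at $a$ and $b$. All axioms and rules of \cite{Kh} are sound for this structure. If $\sem p=\{a,c\}$ and $\sem q=\{a\}$, then $\Box(p\to q)\land[1]p\land\neg[1]q$ is true at $a$.
\end{remark}

\subsection{Modal invariance of neighbourhood frames and BT+AC frames}

The next lemma builds a choice frame with prescribed abilities, and with no signal-free abilities beyond those that follow from them. A \emph{label} over a set $S$ is a pair $(\sigma,X)$, with $\sigma$ signal-free and $X\subseteq S$. A finite set $L$ of labels is compatible, or yields $\pi$, if the list of its patterns, with repetitions, has that property. We write $\bigcap L$ for the intersection of its sets, with $\bigcap\emptyset=S$.

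\begin{lemma}\label{free}
Let $\Lambda$ be a set of labels over $S\ne\emptyset$ such that $\bigcap L\neq\emptyset$ for every compatible $L\subseteq\Lambda$. There are a choice frame on a set $W$ and a surjection $h:W\to S$ such that, for all signal-free $\pi$ and all $X\subseteq S$,
\[
\text{some $\pi$-strategy forces }h^{-1}[X]
\iff
\textstyle\bigcap L\subseteq X\text{ for some }L\subseteq\Lambda\text{ that yields }\pi.
\]
If $S$ and $\Lambda$ are finite, so is $W$.
\end{lemma}

\begin{proof}
The construction is given in Appendix~\ref{appA}.
\end{proof}

\begin{theorem}[Representation]\label{rep}
Let $\Pi$ be a set of signal-free patterns. A monotonic frame on $S$ is a neighbourhood $\Pi$-frame iff there are a choice frame on some $W$ and a surjection $h:W\to S$ such that, for $\pi\in\Pi$ and $X\subseteq S$,
\[
X\in N_\pi\iff\text{some $\pi$-strategy forces }h^{-1}[X].
\]
If $S$ is finite, $W$ can be taken finite. When a valuation is pulled back along $h$, the states $w$ and $h(w)$ satisfy the same $\mathbf L_\Pi$-formulas.
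\end{theorem}

\begin{proof}
Given a neighbourhood $\Pi$-frame, apply Lemma~\ref{free} to $\Lambda=\{(\sigma,X):\sigma\in\Pi,\ X\in N_\sigma\}$. Its hypothesis is (ind). By (comp) and monotonicity, its right-hand side says that $X\in N_\pi$. The converse follows from Lemma~\ref{induced}, since inverse images commute with intersections. The last claim is an induction on formulas, using surjectivity for $\Box$.
\end{proof}

\subsection{Complexity and signalling}

\begin{theorem}[Complexity]\label{complexity}
Every satisfiable formula with only signal-free patterns has a finite choice model. For fixed $n$ and any set $\Pi$ of signal-free patterns, satisfiability in $\mathbf L_\Pi$ is NP-complete. If the agents and the signal-free patterns are listed in the input, satisfiability is $\Sigma^p_3$-complete, and it is $\Sigma^p_3$-hard already for the operators $\Box$ and $[i]$.
\end{theorem}

\begin{proof}
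The decision procedure and the lower bounds are in Appendix~\ref{appB}.
\end{proof}

For comparison, classical stit logic with several individual agents is NEXPTIME-complete \cite{BHT}.

An agent who is observed by a teammate can use her choice to pass on information. Such signalling is familiar from logics of imperfect information \cite{Hodges}. How much she can pass on, while still doing her part, depends on how many suitable choices she has. Statements of inability can therefore compare numbers.

\begin{theorem}[Signalling]\label{signal}
Fix $n\ge7430$ and let $\Pi$ contain all patterns over $n$ agents. Let $\mathbf K$ be any class of choice frames that contains all finite ones. The set of $\mathbf L_\Pi$-formulas valid on $\mathbf K$ is $\Pi^0_1$-hard, already for modal depth one. In particular, the validities of BT+AC frames in this language have no recursive axiomatisation.
\end{theorem}

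\begin{proof}
Appendix~\ref{appC} gives a reduction from Hilbert's tenth problem.
\end{proof}

\section{Conclusion and further research}

The strategic fragment of stit logic stays finitely axiomatisable, strongly complete and decidable when single agents are replaced by coalitions whose members observe arbitrary sets of outsiders. With sufficiently many agents, unrestricted observation of teammates destroys even recursive axiomatisability.

We leave three questions open. We have not tried to minimise the number of agents in Theorem~\ref{signal}, and we do not know the least number for which it holds. Frames in which each profile has a single outcome validate more formulas, such as $\Diamond\phi\to[\pi]\phi$ for $C_\pi=\Ags$, and we have not axiomatised their signal-free logic. Finally, it remains to combine individual observation sets with explicit knowledge operators, such as those of \cite{NY}.

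\appendix

\section{Completeness}\label{appA}

\begin{proof}[Proof of Lemma~\ref{free}]
Agents vote for labels and attach keys to their votes. This idea is due to Naumov and Yuan \cite{NY}, where each agent has one integer key and an observer must exceed the keys she sees. We use one key for each path along which information could travel, so that a profile shows whose choice has reached whom.

\emph{The frame.} A \emph{route} is a nonempty sequence of agents without repetitions. Let $R$ be the finite set of routes, and let $K=\{0,\dots,|R|\}$. An \emph{action} of agent $i$ consists of a vote in $\Lambda\cup\{*\}$ and a key in $K$ for each route ending in $i$. An action profile $a$ thus assigns a key $\kappa(r)$ to every route $r$.

For $j\neq i$, the edge $j\to i$ is \emph{certified} at $a$ if every route $r$ ending in $j$ satisfies:
\begin{itemize}
\item[(a)] if $i$ does not occur in $r$, then $\kappa(ri)=\kappa(r)$;
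\item[(b)] if $r$ begins with $i$, then $\kappa(i)\ne\kappa(r)$.
\end{itemize}
By (a) and induction,
\begin{equation}\label{keys}
\kappa(r)=\kappa(j)\quad\text{if $r$ begins with $j$ and all its edges are certified.}
\end{equation}
The certified edges form an acyclic graph. Indeed, a simple cycle $i\to\dots\to j\to i$ would give $\kappa(i\dots j)=\kappa(i)$, contrary to (b) for its last edge.

A label $(\sigma,X)$ is \emph{active} at $a$ if all members of $C_\sigma$ vote for it and all edges of $\sigma$ are certified. Let $L(a)$ be the set of active labels. Each agent has one vote and the certified edges are acyclic, so $L(a)$ is compatible. Hence $\bigcap L(a)\neq\emptyset$. Put
\[
W=\{(a,s):a\text{ is an action profile and }s\in\textstyle\bigcap L(a)\},\qquad h(a,s)=s.
\]
Let $\Ch_i$ partition $W$ by the action of $i$. Every action profile occurs in $W$, so this is a choice frame, and we identify its cells with actions. We have $\out(a)=\{a\}\times\bigcap L(a)$. If everybody votes $*$, then $L(a)=\emptyset$, so $h$ is onto. The finiteness claim is clear.

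\emph{Right to left.} By Lemma~\ref{induced}, it suffices to give, for each $(\sigma,X)\in\Lambda$, a $\sigma$-strategy that forces $h^{-1}[X]$. Each $i\in C_\sigma$ votes for $(\sigma,X)$. For every route $r$ that ends in $O_\sigma(i)$ and avoids $i$, she sets $\kappa(ri)=\kappa(r)$. She takes $\kappa(i)$ different from all the keys she observes, which is possible because $|K|>|R|$. Her remaining keys are $0$. In every play $a$ the label is active, so $\bigcap L(a)\subseteq X$.

\emph{Left to right.} Let a $\pi$-strategy force $h^{-1}[X]$, and put $C=C_\pi$. For $t\in K^{\Ags\setminus C}$, let $a^t$ be the play in which each outsider $j$ votes $*$ and gives all her routes the key $t_j$. Write $\kappa_t$ for its keys.

Call a route \emph{forbidden} if it leads from some $j\notin C$ to some $i\in C$ with $j\notin O_\pi(i)$. The key of such a route $r$ is part of the action of $i$. Since $\pi$ is signal-free, $\kappa_t(r)$ depends only on $t|_{O_\pi(i)}$, and so not on $t_j$. Thus $\kappa_t(r)=t_j$ for exactly a fraction $1/|K|$ of all $t$. There are fewer than $|K|$ routes, so we can fix a $t$ for which this equality fails for every forbidden route.

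We claim that $L(a^t)$ yields $\pi$. It is compatible, and its coalitions lie in $C$ because the outsiders vote $*$. A path in its graph from $j\notin C$ to $i\in C$ is a route $r$ with certified edges. By \eqref{keys}, $\kappa_t(r)=t_j$. So $r$ is not forbidden, that is, $j\in O_\pi(i)$. This proves the claim. Finally, $\out(a^t)\subseteq h^{-1}[X]$ gives $\bigcap L(a^t)\subseteq X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{complete}, $3\Rightarrow1$]
Suppose $\Gamma\nvdash\phi$. Extend $\Gamma\cup\{\neg\phi\}$ to a maximal consistent set $\Delta_0$. Let $S$ consist of the maximal consistent sets that contain $\{\psi:\Box\psi\in\Delta_0\}$, and put $|\psi|=\{\Delta\in S:\psi\in\Delta\}$. The standard S5 argument shows that $\Delta_0\in S$, that
\begin{equation}\label{s5}
|\psi|=S\iff\Box\psi\in\Delta_0,
\end{equation}
and that all members of $S$ contain the same formulas $\Box\psi$. By (Nec-A), they also contain the same formulas $[\pi]\psi$.

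Let $\Lambda=\{(\sigma,|\psi|):[\sigma]\psi\in\Delta_0\}$. By (Ind) and \eqref{s5}, every compatible subset of $\Lambda$ has nonempty intersection. Take the frame and the map $h$ of Lemma~\ref{free}, and give each variable $p$ the value $h^{-1}[|p|]$.

We prove $\sem\psi=h^{-1}[|\psi|]$ by induction. The Boolean cases are immediate, and the case of $\Box$ follows from \eqref{s5} and surjectivity. For $[\pi]\psi$ it suffices, by Lemma~\ref{free}, to show
\[
[\pi]\psi\in\Delta_0\iff\textstyle\bigcap L\subseteq|\psi|\text{ for some }L\subseteq\Lambda\text{ that yields }\pi.
\]
From left to right, take $L=\{(\pi,|\psi|)\}$. Conversely, list the members of $L$ as $(\sigma_l,|\psi_l|)$ with $[\sigma_l]\psi_l\in\Delta_0$. By (Comp), $[\pi]\bigwedge_l\psi_l\in\Delta_0$. By \eqref{s5}, $\Box(\bigwedge_l\psi_l\to\psi)\in\Delta_0$. Now (Mon) gives $[\pi]\psi\in\Delta_0$.

Any state $w$ with $h(w)=\Delta_0$ therefore satisfies $\Gamma$ and refutes $\phi$.
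\end{proof}

\section{Complexity}\label{appB}

\begin{proof}[Proof of Theorem~\ref{complexity}]
Given $\theta$, guess a truth value for each subformula of the form $\Box\phi$ or $[\pi]\phi$. For a subformula $\phi$, obtain a propositional formula $\phi^*$ by replacing its maximal modal subformulas with their guessed values. Let $S$ be the set of assignments to the variables of $\theta$ that satisfy $\phi^*$ for every $\Box\phi$ guessed true. Put $\|\phi\|=\{s\in S:s\models\phi^*\}$. Call the guess \emph{good} if:
\begin{enumerate}
\item $\|\theta\|\neq\emptyset$, and $\|\phi\|\ne S$ whenever $\Box\phi$ is guessed false;
\item $\bigcap_l\|\phi_l\|\ne\emptyset$ for every list of formulas $[\sigma_l]\phi_l$ guessed true whose patterns are compatible;
\item $\bigcap_l\|\phi_l\|\not\subseteq\|\psi\|$ whenever the patterns of such a list yield $\pi$ and $[\pi]\psi$ is guessed false.
\end{enumerate}

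If $\theta$ has a model, guess the actual truth values, which do not depend on the state. The assignment of every state lies in $S$. So 1 holds, (Ind) gives 2, and (Comp) and (Mon) give 3.

Conversely, take a good guess. Apply Lemma~\ref{free} to the labels $(\sigma,\|\phi\|)$ with $[\sigma]\phi$ guessed true, as 1 and 2 permit, and pull the valuation back along $h$. Then $\sem\phi=h^{-1}[\|\phi\|]$ for every subformula, by induction. For modal formulas guessed true this follows from the definitions of $S$ and the labels. For those guessed false it follows from 1 and 3. So $\theta$ has a finite model.

Each instance of 1--3 asserts the satisfiability of a propositional formula of polynomial size. Compatibility and yielding can be tested in polynomial time. Hence $\theta$ is satisfiable iff there is a guess such that every instance has a satisfying assignment. This is a $\Sigma^p_3$ condition. For fixed $n$ the lists have length at most $n$, so there are polynomially many instances and the problem is in NP. It is NP-hard because it contains propositional satisfiability.

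For $\Sigma^p_3$-hardness, take a quantified Boolean formula $\exists\bar x\,\forall y_1\dots y_n\,\exists\bar z\,\chi$ and form
\[
\Box\chi\ \land\ \bigwedge_j(\Box x_j\lor\Box\neg x_j)\ \land\ \bigwedge_{i\le n}([i]y_i\land[i]\neg y_i).
\]
In any model of this formula, $\bar x$ is constant and, by independence, every assignment to $\bar y$ occurs. So the quantified formula is true. Conversely, if it is true, let $W$ be the set of assignments to $\bar y$, let agent $i$ choose $y_i$, and interpret $\bar x$ and $\bar z$ by witnesses.
\end{proof}

\section{Signalling}\label{appC}

We prove Theorem~\ref{signal}. The patterns below resemble communication networks. Li \cite{Li} proved, by a tiling argument, that network coding with some fixed alphabet sizes is undecidable. Here no sizes are given, and we constrain them through the \emph{unsolvability} of communication tasks.

\subsection*{Devices and tests}

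A \emph{device} $d$ consists of a variable $p_d$ and five distinct agents $s_d,t_d,x_d,y_d,z_d$. Different devices have different variables, but may share agents. The pattern $\sigma_d$ has coalition $\{t_d,y_d,z_d\}$, and
\[
t_d\text{ observes }s_d,\qquad y_d\text{ observes }x_d,t_d,\qquad z_d\text{ observes }x_d,y_d.
\]
Using the names of agents also for their choices, we write a $\sigma_d$-strategy as
\[
t_d=f_d(s_d),\qquad y_d=g_d(x_d,t_d),\qquad z_d=g'_d(x_d,y_d).
\]
A \emph{realisation} of a finite set of devices is a choice frame with one such strategy for each device. Let $T_d$ be the range of $f_d$. The \emph{row} of a choice $x$ of agent $x_d$ is the function $g_d(x,\cdot)$ restricted to $T_d$. Let $Y_d$ be the set of all values of rows. We define nonzero, possibly infinite, cardinals
\[
\alpha_d=|T_d|,\qquad\beta_d=|Y_d|,\qquad\rho_d=\text{the number of distinct rows}.
\]
Clearly $\rho_d\le\beta_d^{\alpha_d}$.

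Any positive integers $\alpha_d,\beta_d$ are attained in a \emph{standard} realisation, defined as follows. Take $m$ at least as large as all $\alpha_d$ and $\beta_d^{\alpha_d}$. Let $W=\{0,\dots,m-1\}^{\Ags}$, with each agent choosing her coordinate. Let $f_d$ have range $\{0,\dots,\alpha_d-1\}$, let the rows be all functions from this set to $\{0,\dots,\beta_d-1\}$, and let $g'_d(x,y)=y$. Then $\rho_d=\beta_d^{\alpha_d}$.

A \emph{test} $(D,\nu)$ is a set $D$ of devices with pairwise disjoint sets of agents, together with a pattern $\nu$. It is \emph{solvable} in a realisation if there is a $\nu$-strategy whose every play is a play of the strategy of each $d\in D$. For a finite set $\mathcal T$ of tests, put
\[
\theta_{\mathcal T}=\bigwedge_d[\sigma_d]p_d\ \land\bigwedge_{(D,\nu)\in\mathcal T}\neg[\nu]\bigwedge_{d\in D}p_d,
\]
where the first conjunction ranges over the devices of $\mathcal T$. A realisation \emph{meets} $\mathcal T$ if no test of $\mathcal T$ is solvable in it.

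\begin{lemma}\label{tests}
If $\theta_{\mathcal T}$ is satisfiable, some realisation meets $\mathcal T$. If a standard realisation meets $\mathcal T$, then $\theta_{\mathcal T}$ has a finite model.
\end{lemma}

\begin{proof}
For the first claim, choose a witness strategy for each $[\sigma_d]p_d$. A solution of $(D,\nu)$ would force $\bigwedge_{d\in D}p_d$. For the second, make $p_d$ true exactly at the plays of the strategy of $d$. A $\nu$-strategy then forces $\bigwedge_{d\in D}p_d$ iff it solves the test.
\end{proof}

\subsection*{Comparing products}

In a test, a device can serve as a \emph{channel} or as a \emph{demand}, in one of the following four ways.

\begin{center}
\begin{tabular}{ccc}
channel of size & inputs & output\\ \hline
$\alpha_d$ & $s_d$ & $t_d$\\
$\beta_d$ & $s_d,x_d$ & $y_d$
\end{tabular}
\qquad
\begin{tabular}{cccc}
demand of size & source & target & message\\ \hline
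$\alpha_d$ & $s_d$ & $t_d$ & $f_d(s_d)$\\
$\rho_d$ & $x_d$ & $y_d$ & row of $x_d$
\end{tabular}
\end{center}

When the device follows its strategy, the inputs of a channel can produce exactly the outputs in $T_d$, or in $Y_d$, respectively. The size of a demand is its number of possible messages.

Take channels of sizes $\lambda_1,\dots,\lambda_k$ and demands of sizes $\mu_1,\dots,\mu_l$, on $k+l$ devices with disjoint sets of agents. Here $k\ge0$ and $l\geq1$. The test $\langle\lambda_1\cdots\lambda_k<\mu_1\cdots\mu_l\rangle$ consists of these devices and the union of their patterns, changed as follows:
\begin{itemize}
\item the channel inputs join the coalition, and each observes all the sources;
\item each target ceases to observe its source, and observes all the channel outputs instead.
\end{itemize}
The graph is acyclic: list first the outsiders, then the channel inputs, then the other coalition members in channel devices, and then those in demand devices.

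\begin{lemma}\label{compare}
This test is unsolvable iff $\lambda_1\cdots\lambda_k<\mu_1\cdots\mu_l$, where the empty product is $1$.
\end{lemma}

\begin{proof}
Suppose $\prod\mu_j\le\prod\lambda_j$. Fix an injection from tuples of messages to tuples of outputs. The channel inputs see all sources, so they can produce the code of the tuple of messages. Each target decodes its message. A target $t_d$ plays its message, and a target $y_d$ applies its message to the observed $t_d$. All other members follow the strategies of their devices. This solves the test.

Conversely, take a solution. In its plays the channel outputs are determined by the sources. Suppose two assignments to the sources give the same outputs. A target $t_d$ sees only the outputs, so its two messages agree. For a target $y_d$, the agent $s_d$ is an outsider and is not a source. So for each $\tau\in T_d$ both assignments extend to plays with $t_d=\tau$. In these plays $y_d$ makes the same observations, so the two rows agree at $\tau$.

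Thus the outputs determine the tuple of messages. Every tuple of messages occurs, since the sources are outsiders. Hence $\prod\mu_j\le\prod\lambda_j$.
\end{proof}

\subsection*{An exponential lower bound}

The next test is a two-message communication problem of the kind studied by Orlitsky \cite{Orlitsky}. Take devices $d,e_1,\dots,e_k,u$ with disjoint sets of agents. The test $H(d;e_1,\dots,e_k;u)$ has the union of their patterns, changed as follows:
\begin{itemize}
\item each $s_{e_l}$ joins the coalition and observes $x_d$;
\item $s_u$ joins the coalition and observes $y_d,t_{e_1},\dots,t_{e_k}$;
\item $z_d$ observes $x_d,t_u$ instead of $x_d,y_d$.
\end{itemize}
The graph is acyclic, since nobody observes $z_d$ and the other new edges go forward in the order $d,e_1,\dots,e_k,u$. We call $(t_{e_1},\dots,t_{e_k})$ the \emph{query} and $t_u$ the \emph{answer}. Put $Q=\prod_lT_{e_l}$ and $q=|Q|=\prod_l\alpha_{e_l}$.

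\begin{lemma}\label{hash}
\leavevmode
\begin{enumerate}
\item Suppose there are functions $F_r:Y_d\to T_u$, $r\in Q$, such that on each nonempty subset of $Y_d$ with at most $\alpha_d$ elements some $F_r$ is injective. Then the test is solvable.
\item If $\alpha_d\le2$ and the test is unsolvable, then $\beta_d>\alpha_u^q$.
\item In a standard realisation with $\alpha_d=2$ and $\beta_d>\alpha_u^q$, the test is unsolvable.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For each choice $x$ of $x_d$, fix $r(x)\in Q$ such that $F_{r(x)}$ is injective on the values of the row of $x$. The agents $s_{e_l}$ produce the query $r(x_d)$. On seeing $y_d$ and a query $r$, agent $s_u$ produces the answer $F_r(y_d)$. From $x_d$ and the answer, $z_d$ recovers $y_d$ and plays $g'_d(x_d,y_d)$. All other members follow the strategies of their devices.

2. If $\beta_d\le\alpha_u^q$, the coordinates of an injection $Y_d\to T_u^Q$ satisfy the hypothesis of 1.

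3. Suppose there is a solution. In its plays the query depends only on $x_d$, and the answer to a query $r$ is $F(y_d,r)$ for a fixed function $F:Y_d\times Q\to T_u$. Since $\beta_d>\alpha_u^q$, there are $y\ne y'$ with $F(y,\cdot)=F(y',\cdot)$. Choose $x_d$ with row $(y,y')$, and consider two plays with this $x_d$ and with $t_d=0$ and $t_d=1$. Agent $z_d$ makes the same observations in both. But she must play $y$ in the first and $y'$ in the second, a contradiction.
\end{proof}

\subsection*{Bounding a size by a constant}

To use Lemma~\ref{hash}(2) we must force $\alpha_d\le2$. Let $\mathrm{Two}(d)$ be the following set of tests on the $738$ devices $d,e_1,\dots,e_6,u_0,\dots,u_{730}$:
\begin{gather*}
\langle\alpha_d<\alpha_{e_l}\rangle\quad(1\le l\le6),\qquad
\langle\alpha_{e_1}\cdots\alpha_{e_6}<\alpha_{u_0}\rangle,\qquad
\langle\alpha_{u_l}<\alpha_{u_0}\rangle\quad(1\le l\le730),\\
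\langle\alpha_{u_0}<\alpha_{u_1}\cdots\alpha_{u_{730}}\rangle,\qquad
\langle\beta_d<\alpha_{u_1}\cdots\alpha_{u_{730}}\rangle,\qquad
H(d;e_1,\dots,e_6;u_0).
\end{gather*}

\begin{lemma}\label{two}
Every realisation that meets $\mathrm{Two}(d)$ has $\alpha_d\le2$. There are sizes for its devices, with $\alpha_d=2$, such that every standard realisation with these sizes meets it.
\end{lemma}

\begin{proof}
Take a realisation that meets $\mathrm{Two}(d)$, and put $B=\alpha_d$, $q=\prod_l\alpha_{e_l}$ and $v=\alpha_{u_0}$. By Lemma~\ref{compare}, all the displayed inequalities hold. So $v$ is smaller than a finite product of cardinals smaller than $v$, and hence is finite. It follows that $B$, $q$ and $\beta_d$ are finite, with
\[
(B+1)^6\le q<v,\qquad\beta_d<v^{730}.
\]

Suppose $B\ge3$. We use the usual random construction of a perfect hash family (see \cite{FK}). Choose $q$ functions $Y_d\to T_{u_0}$ independently and uniformly. Each fails to be injective on a given set of at most $B$ elements with probability at most $B^2/v\le v^{-2/3}$. There are at most $\beta_d^B<v^{730B}$ nonempty sets of this kind. So the probability that all the functions fail on some such set is less than $v^{730B-2q/3}$. This is at most $1$, because
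\[
\frac qB\ge\frac{(B+1)^6}{B}\ge\frac{4^6}{3}>1095=\frac32\cdot730.
\]
By Lemma~\ref{hash}(1) the last test is solvable, a contradiction.

For the second claim, choose $v>729$ so large that $(v-1)^{730}>v^{729}+1$. Put
\[
\alpha_d=2,\qquad\beta_d=v^{729}+1,\qquad\alpha_{e_l}=3,\qquad\alpha_{u_0}=v,\qquad\alpha_{u_l}=v-1\quad(l\ge1).
\]
Here and below, unspecified values $\beta$ are $1$. Then $q=729$, and Lemmas~\ref{compare} and~\ref{hash}(3) apply.
\end{proof}

Let $\mathrm{Three}(e)$ consist of $\mathrm{Two}(d_1)$, $\mathrm{Two}(d_2)$ and $\langle\alpha_e<\alpha_{d_1}\alpha_{d_2}\rangle$, on $2\cdot738+1$ distinct devices. It forces $\alpha_e\le3$, and it is met by standard realisations with $\alpha_e=3$ and the sizes of Lemma~\ref{two}.

\subsection*{Equations}

A \emph{system} is a finite set of equations of the forms $a=2$, $a=c+1$ and $ab=c+1$. We require that the unknowns in each equation be distinct, and that each unknown occur in at most three equations.

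\begin{lemma}\label{dioph}
Solvability of systems in positive integers is $\Sigma^0_1$-hard.
\end{lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, it is $\Sigma^0_1$-complete to decide whether a polynomial with integer coefficients has a zero in the natural numbers. Shift the unknowns so that they range over integers $\ge2$, and write the equation as $2P+2=2P'+2$, where $P$ and $P'$ have nonnegative coefficients. Both sides are terms built from $2$ and the unknowns by addition and multiplication. Naming the subterms gives equations $a=2$, $a=b$, $a+b=c$ and $ab=c$ over integers $\ge2$.

Addition can be eliminated by an equivalence from \cite{Rob}, which holds for $c>0$ by expanding both sides:
\[
a+b=c\iff(ac+1)(bc+1)=c^2(ab+1)+1.
\]
Naming subterms again leaves equations $a=2$, $a=b$, $a=c+1$ and $ab=c$ over integers $\ge2$. To pass to positive integers, add $c=c'+1$, with $c'$ fresh, for every unknown $c$ used so far, and replace $ab=c$ by $ab=c'+1$.

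Next give each occurrence of an unknown its own name, and link the names of the same unknown by a chain of equalities. Finally replace each equality $a=b$ by $e=a+1$ and $e=b+1$, with $e$ fresh. The result is a system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{signal}]
Given a system, take one device for each unknown $a$. The number $\alpha_a$ will be its value. For each equation we add tests, on fresh auxiliary devices.

For $a=2$, add $\mathrm{Three}(e)$, $\langle1<\alpha_a\rangle$ and $\langle\alpha_a<\alpha_e\rangle$.

For $a_1\cdots a_k=c+1$, where $k\in\{1,2\}$, add $\mathrm{Three}(e)$ and
\begin{gather*}
\langle\alpha_d<\alpha_e\rangle,\qquad\langle\beta_c<\alpha_e\rangle,\qquad\langle1<\alpha_u\rangle,\\
\langle\alpha_c<\alpha_{a_1}\cdots\alpha_{a_k}\rangle,\qquad
H(d;a_1,\dots,a_k;u),\qquad
\langle\beta_d<\rho_c\,\alpha_e\rangle.
\end{gather*}
Let $\mathcal T$ be the set of all these tests.

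\emph{Assigning agents.} Join two unknowns if they occur in a common equation. This graph has degree at most six, so it can be coloured greedily with seven colours. Use one block of five agents for the devices of each colour. An equation has at most $2\cdot738+3=1479$ auxiliary devices. Place them on distinct blocks among $1479$ further blocks, reusing these blocks for every equation. The devices in any one test then have disjoint sets of agents, and $5(7+1479)=7430$ agents suffice. Any further agents are unobserved outsiders in all patterns.

\emph{If $\theta_{\mathcal T}$ is satisfiable, the system is solvable.} By Lemma~\ref{tests}, some realisation meets $\mathcal T$. For an equation $a=2$ we get $1<\alpha_a<\alpha_e\le3$, so $\alpha_a=2$.

For an equation $a_1\cdots a_k=c+1$, put $q=\prod_l\alpha_{a_l}$. We have $\alpha_e\le3$, $\alpha_d\le2$, $\beta_c\le2$, $\alpha_u\ge2$ and $\alpha_c<q$. By Lemmas~\ref{hash}(2) and~\ref{compare},
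\[
2^q\le\alpha_u^q<\beta_d<\rho_c\,\alpha_e\le3\cdot2^{\alpha_c}.
\]
If $\alpha_c$ were infinite, this would give $2^q<2^{\alpha_c}\le2^q$. So $\alpha_c$ is finite, and the display gives $q\le\alpha_c+1$. Hence $q=\alpha_c+1$, and each $\alpha_{a_l}$ is finite too. The numbers $\alpha_a$ therefore solve the system.

\emph{If the system is solvable, $\theta_{\mathcal T}$ has a finite model.} For each unknown $a$, let $\alpha_a$ be its value in a solution and let $\beta_a=2$. Give each copy of $\mathrm{Three}(e)$ the sizes described above, with $\alpha_e=3$. For an equation $a_1\cdots a_k=c+1$, put $\alpha_d=\alpha_u=2$ and $\beta_d=2^q+1$, where $q=\alpha_c+1$. Take a standard realisation with these sizes. The test $H(d;a_1,\dots,a_k;u)$ is unsolvable by Lemma~\ref{hash}(3). Since $\alpha_c\ge1$,
\[
\beta_d=2\cdot2^{\alpha_c}+1<3\cdot2^{\alpha_c}=\rho_c\,\alpha_e,
\]
and the other inequalities are immediate. So the realisation meets $\mathcal T$, and Lemma~\ref{tests} gives a finite model.

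Thus $\neg\theta_{\mathcal T}$ is valid on $\mathbf K$ iff the system has no solution. The formula has modal depth one and is computable from the system, so Lemma~\ref{dioph} completes the proof.
\end{proof}

\end{document}
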